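# Extreme learning machine with meromorphic hidden nodes: universal consistency without regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang et al. [Incremental extreme learning machine with fully complex hidden nodes, Neurocomputing 71 (2008) 576–583] studied the approximation of a given function by random fully complex hidden nodes. This paper asks whether such a network can learn an unknown function from noisy samples without tuning. We show that it can when the activation function has simple poles, as the complex tanh does. The poles themselves regularize the network. Take $N$ samples, $n$ random nodes and the Moore–Penrose output weights, and suppose that $n\le N$ or $n\ge N^{1+\delta}$ for some $\delta>0$. In every input dimension, the network is universally consistent if and only if

$$\log\max(n,N)\ll\min(n,N)\ll\max(n,N).$$

In particular, a finite network with one standard activation function and one fixed sampling distribution can fit all the noisy samples exactly and still converge to the target. At a suitable width it attains the optimal nonparametric rate for targets with $d$ derivatives on $\mathbf C^d$. The corresponding channel equalizer attains the Bayes error.

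*Keywords:* Feedforward networks; Complex activation function; ELM; Universal consistency; Benign overfitting; Channel equalization

## 1. Introduction

Extreme learning machines (ELM) draw the hidden nodes of a feedforward network at random and compute only the output weights [9]. Their purpose is to learn without tuning. Li et al. [13] introduced the fully complex version, C-ELM, and Huang et al. [10] studied its approximation capability. An approximation theorem, however, does not say what happens when the weights are fitted to finitely many noisy samples. The complex domain has a further difficulty: by Liouville's theorem, a nonconstant analytic activation function cannot be bounded. Earlier work on these two issues can be summarized as follows.

(1) Kim and Adali [12] proposed analytic activation functions with singularities, including tan and tanh. Voigtlaender [20] proved that functions with isolated singularities do not give universal approximation in the uniform norm. He also characterized the universal activation functions under a local boundedness assumption, which excludes poles. The $L^2$ argument of [10] does not apply to poles either, since a node is not square integrable near a pole.

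(2) Learning rates for random hidden nodes are known when the complexity of the network is restricted, either through the number of nodes [14] or through a ridge penalty [17]. These results concern bounded nodes. Holzmüller [8] showed that, without a penalty, every nondegenerate feature map is sensitive to noise when the numbers of nodes and samples are comparable.

(3) Bartlett et al. [1] showed that a slowly decaying covariance spectrum can act as a ridge penalty, so that fitting the noise exactly is harmless. This is called *benign overfitting*. They assume features with independent subgaussian coordinates. Mallinar et al. [15] and Barzilai and Shamir [2] studied this effect for kernels of finite trace, including kernels whose eigenvalues decay like $1/(k\log^{\alpha}k)$ with $\alpha>1$.

(4) In a fixed dimension, minimum-norm interpolation with standard Sobolev kernels is inconsistent [4,7,16], and so is interpolation by infinitely wide ReLU networks [7]. Haas et al. [7] restored consistency, with nearly optimal rates and for a wider class of input distributions than ours. They add to the kernel a spike that narrows with the sample size, so their networks are infinitely wide and use a different activation function for each sample size. Singular weights also give consistent interpolation by local averaging [3,5], which is a different kind of estimator.

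To our knowledge, consistent interpolation in a fixed dimension has not been proved for a finite random network with a standard activation function and a fixed sampling distribution.

In this paper we prove it for C-ELM with any meromorphic activation function whose poles are simple. We also determine which network sizes are consistent, apart from the window $N<n<N^{1+\delta}$. For example, $n=\lceil N^{\gamma}\rceil$ works for every $\gamma>0$ except $\gamma=1$.

The reason is that $\int|u|^{-2}du$ diverges logarithmically in the complex plane. Among $n$ random poles, those close to a training input contribute a term of order $\log n$ to the diagonal of the Gram matrix. This term suppresses the noise because $\log n\to\infty$, and it preserves the signal as long as $\log n\ll N$. The effect depends on the width being finite: the nodes have infinite variance, and networks that are too wide are inconsistent.

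## 2. Preliminaries

### 2.1. Review of C-ELM

A hidden node with parameter $\omega=(\mathbf a,b)\in\mathbf C^d\times\mathbf C$ is the function $g_\omega(\mathbf z)=\sigma(\mathbf a\cdot\mathbf z+b)$, where the dot product is bilinear. C-ELM draws $\omega_1,\dots,\omega_n$ from a distribution $\nu$, independently of each other and of the data. Write $g_j=g_{\omega_j}$. Given samples $(\mathbf z_i,y_i)$, $i\le N$, the algorithm returns

$$\hat f=\sum_{j=1}^n\beta_jg_j,\qquad \beta=\mathbf H^\dagger y,\qquad \mathbf H=(g_j(\mathbf z_i))_{i,j},\tag{1}$$

where $\mathbf H^\dagger$ is the Moore–Penrose inverse.

### 2.2. Symbols and assumptions

We assume the following throughout.

**(A1)** The function $\sigma$ is meromorphic on $\mathbf C$, has at least one pole, and has only simple poles.

**(A2)** The distribution $\nu$ has bounded support and a bounded density. For some pole $p$ of $\sigma$, this density has a positive lower bound near $(\mathbf 0,p)$.

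An example is $\sigma=\tanh$, with $\mathbf a$ uniform in the unit ball and $b$ independent and uniform in the disc of radius 2.

The samples are independent copies of a pair $(\mathbf z,y)$. We call its distribution *admissible* if the law $\mu$ of $\mathbf z$ has bounded support and a bounded density, and

$$y=f(\mathbf z)+\xi,\qquad f\in L^2(\mu),\qquad E[\xi\mid\mathbf z]=0,\qquad E[|\xi|^2\mid\mathbf z]\le\tau^2<\infty.$$

The target $f$ need not be analytic or continuous.

**Definition 2.1.** C-ELM with $n=n(N)$ nodes is *universally consistent* if, for every admissible distribution, $\hat f(\mathbf z)-f(\mathbf z)\to0$ in probability as $N\to\infty$. Here $\mathbf z\sim\mu$ is an independent test input.

We use convergence in probability because poles make the mean square error infinite in general. If $y$ is bounded and the output is clipped to a disc containing its values, the definition is equivalent to convergence in mean square.

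The constants $c,C>0$ may change from line to line. They may depend on $\sigma,\nu,\mu,d,\delta$, but not on $N,n,f,\tau$. We take $N$ large and put

$$L=\log(N+n),\qquad K(f,\lambda)=\inf_F\left\{\|f-F\|_\mu^2+\lambda\|F\|_{H^d}^2\right\}.$$

Here $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$, $F$ ranges over Schwartz functions, and $H^d$ is the Sobolev space of order $d$ on $\mathbf C^d=\mathbf R^{2d}$. By density, $K(f,\lambda)\to0$ as $\lambda\to0$. Fourier transforms use the pairing $\operatorname{Re}(\eta\cdot\mathbf z)$.

*Coordinates near the pole.* Let $|\mathbf z|\le R$ on the support of $\mu$, and let $|\mathbf a|,|b|\le R'$ on the support of $\nu$. Let $r\ne0$ be the residue of $\sigma$ at $p$. Fix $\alpha>0$ so small that the density of $\nu$ is at least $c$ on $\{|\mathbf a|\le\alpha,\ |b-p|\le2\alpha R\}$ and no other pole lies within $5\alpha R$ of $p$. Put $U=\{\mathbf a:\alpha/2\le|\mathbf a|\le\alpha\}$.

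For distinct inputs, the functions $\omega\mapsto g_\omega(\mathbf z_i)$ are linearly independent, since for almost every $\mathbf a\in U$ their poles $b=p-\mathbf a\cdot\mathbf z_i$ are distinct. Each square minor of $\mathbf H$ is therefore a nonzero meromorphic function of the node parameters. Hence $\mathbf H$ has full rank almost surely, and (1) interpolates all samples when $n\ge N$.

*Densities.* Linear changes of variables give three bounds:

- For fixed $\mathbf z$, the density of $\mathbf a\cdot\mathbf z+b$ is at most $C$.
- For fixed $\omega$ and $\mathbf z\sim\mu$, it is at most $C|\mathbf a|^{-2}$.
- For fixed $\mathbf z\ne\mathbf z'$, the joint density of $\mathbf a\cdot\mathbf z+b$ and $\mathbf a\cdot\mathbf z'+b$ is at most $C|\mathbf z-\mathbf z'|^{-2}$.

*Truncation.* The following truncation is used only in the proofs. Let $t=(N+n)^{-2}$, and let $\mathcal D$ be the disc $|u|\le R'(R+1)$. Multiply $\sigma$ by a fixed smooth, compactly supported cutoff equal to 1 on $\mathcal D$. For each pole $q$ in its support, multiply also by a smooth cutoff that vanishes for $|u-q|\le t/2$, equals 1 for $|u-q|\ge t$, and has gradient $O(1/t)$. All cutoffs take values in $[0,1]$. Since the poles are simple, the resulting function $\tilde\sigma$ satisfies

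$$|\tilde\sigma|\le C/t,\quad\int|\tilde\sigma|^2\le CL,\quad\int|\bar\partial\tilde\sigma|\le C,\quad\int_{\mathcal D}|\sigma-\tilde\sigma|\le Ct.\tag{2}$$

A tilde on any other symbol means that $\sigma$ is replaced by $\tilde\sigma$. The event

$$\mathcal E_0=\{g_j(\mathbf z_i)=\tilde g_j(\mathbf z_i)\text{ for all }i\le N+1,\ j\le n\},$$

where $\mathbf z_{N+1}$ is one more independent input, has probability at least $1-CNnt^2\to1$. For independent $\omega,\mathbf z,\mathbf z'$ we also have

$$E|\tilde g_\omega(\mathbf z)|^2\le CL,\qquad E|\tilde g_\omega(\mathbf z)\tilde g_\omega(\mathbf z')|^2\le CE\min\left(\frac{L^2}{|\mathbf z-\mathbf z'|^2},\frac1{t^4}\right)\le CL^3.\tag{3}$$

### 2.3. Necessary lemmas

The first two lemmas are standard.

**Lemma 2.1** (*Tropp [19, Theorem 1.1]*). *Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbf C^M$. Suppose that $Q(v)=E|v\cdot X|^2$ is positive definite and that, almost surely, $|v\cdot X|^2\le\Lambda Q(v)$ for all $v$. With probability at least $1-Me^{-n/(8\Lambda)}$, we have $n^{-1}\sum_j|v\cdot X_j|^2\ge Q(v)/2$ for all $v$.*

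**Lemma 2.2.** *Fix the nodes and a measurable function $f$, and let $\mu_N$ be the empirical distribution of the training inputs. There is a random variable $\Gamma\ge0$ with $E\Gamma\le C\sqrt{n/N}$ such that*

$$\mu(|h-f|>u)\le4\mu_N(|h-f|>u/2)+\Gamma$$

*for all $u>0$ and all $h\in\operatorname{span}(g_1,\dots,g_n)$.*

**Proof.** The four sets $\{\operatorname{Re}(\mathrm i^k(h-f))>u/2\}$ cover $\{|h-f|>u\}$ and lie in $\{|h-f|>u/2\}$. They are positivity sets of functions in a real vector space of dimension at most $2n+3$, so they belong to a class of VC dimension at most $2n+3$. The expected supremum of $|\mu-\mu_N|$ over a class of VC dimension $V$ is at most $C\sqrt{V/N}$ [6, Chapters 3 and 4]. □

The next lemma approximates the target by sampling an integral representation, in the manner of [11].

**Lemma 2.3.** *For every Schwartz function $F$ there are weights $\beta^0\in\mathbf C^n$, depending only on $F$ and the nodes, such that $e=f-\sum_j\beta_j^0\tilde g_j$ satisfies*

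$$E\,n|\beta^0|^2\le C\|F\|_{H^d}^2,\qquad E\|e\|_\mu^2\le C\left(\|f-F\|_\mu^2+\frac Ln\|F\|_{H^d}^2\right).$$

**Proof.** For integrable or nonnegative $\Phi$, the substitution $\eta=\lambda\mathbf a$ gives

$$\int_U\int_{\mathbf C}\Phi(\lambda\mathbf a)|\lambda|^{2d-2}\,d\lambda\,d\mathbf a=2\pi\log2\int_{\mathbf C^d}\Phi(\eta)\,d\eta.\tag{4}$$

Write $F(\mathbf z)=\int\hat F(\eta)e^{\mathrm i\operatorname{Re}(\eta\cdot\mathbf z)}d\eta$ and define

$$\psi_{\mathbf a}(w)=\frac1{2\pi\log2}\int_{\mathbf C}\hat F(\lambda\mathbf a)|\lambda|^{2d-2}e^{\mathrm i\operatorname{Re}(\lambda w)}d\lambda.$$

By (4), $F(\mathbf z)=\int_U\psi_{\mathbf a}(\mathbf a\cdot\mathbf z)\,d\mathbf a$. Since $|\lambda\mathbf a|\asymp|\lambda|$ on $U$, Plancherel's theorem and (4) give $\int_U\|\psi_{\mathbf a}\|_{H^1(\mathbf C)}^2d\mathbf a\le C\|F\|_{H^d}^2$.

Let $\theta$ be a smooth cutoff that equals 1 on $|w|\le\alpha R$ and is supported in $|w|<2\alpha R$. For $|\mathbf z|\le R$ and $\mathbf a\in U$, the function $w\mapsto\sigma(p+\mathbf a\cdot\mathbf z-w)$ has one pole in the larger disc. It lies at $\mathbf a\cdot\mathbf z$ and has residue $-r$. The Cauchy–Pompeiu formula yields

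$$\int\sigma(p+\mathbf a\cdot\mathbf z-w)\,\bar\partial(\theta\psi_{\mathbf a})(w)\,dw=\pi r\,\psi_{\mathbf a}(\mathbf a\cdot\mathbf z).$$

Integrate over $U$, put $b=p-w$, and divide by the density of $\nu$. We obtain $F=\int\gamma(\omega)g_\omega\,d\nu$ on $|\mathbf z|\le R$, where $\gamma$ vanishes unless $\mathbf a\in U$ and $\|\gamma\|_{L^2(\nu)}\le C\|F\|_{H^d}$.

Take $\beta_j^0=\gamma(\omega_j)/n$, which gives the first bound. For $\mathbf a\in U$, (2) and the density bounds give $\|\tilde g_\omega\|_\mu^2\le CL$. The variance of $\sum_j\beta_j^0\tilde g_j$ in $L^2(\mu)$ is thus at most $CL\|\gamma\|^2/n$. By the Cauchy–Schwarz inequality and (2), the squared distance from its mean to $F$ is at most

$$Ct\iint|\gamma(\omega)|^2|g_\omega-\tilde g_\omega|\,d\mu\,d\nu\le Ct^2\|\gamma\|^2.$$

This proves the second bound. □

**Lemma 2.4.** *Let $\kappa(\mathbf z,\mathbf z')=\int\tilde g_\omega(\mathbf z)\overline{\tilde g_\omega(\mathbf z')}\,d\nu$. For every integer $m\ge1$ there is a kernel $\kappa_m$ of rank at most $Cm$ with $\|\kappa-\kappa_m\|_{L^2(\mu\otimes\mu)}^2\le C/m$.*

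**Proof.** Define $T:L^2(\mu)\to L^2(\nu)$ by $Tu(\omega)=\int\tilde g_\omega u\,d\mu$. The kernel of $T^*T$ is $\bar\kappa$. Let $\varphi$ be the product of $u$ and the density of $\mu$, so that $\|\varphi\|_2\le C\|u\|_\mu$. By (2), the Fourier transform of $\tilde\sigma$ is bounded by $C/|\lambda|$. Plancherel's theorem in $b$ therefore gives

$$\|Tu\|^2\le C\int_{\mathbf C}\int_{|\mathbf a|\le R'}\frac{|\hat\varphi(\lambda\mathbf a)|^2}{|\lambda|^2}\,d\mathbf a\,d\lambda\le C\int\frac{|\hat\varphi(\eta)|^2}{|\eta|^{2d}}\,d\eta.\tag{5}$$

Cover the support of $\mu$ by at most $Cm$ grid cubes of side $m^{-1/(2d)}$. Suppose that on each cube $\varphi$ is orthogonal to the polynomials of degree less than $d$ in the real coordinates. This imposes at most $C_1m$ linear conditions on $u$, for a fixed integer $C_1$. Poincaré's inequality of order $d$ on each cube then gives

$$\left|\int\varphi F\right|\le Cm^{-1/2}\|\varphi\|_2\|\nabla^dF\|_2$$

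for every Schwartz function $F$. By duality, the last integral in (5) is at most $C\|u\|_\mu^2/m$.

By the min–max principle, all eigenvalues of $T^*T$ after the first $C_1m$ are at most $C/m$. As this holds for every $m$, their squares sum to at most $C/m$. Truncating the spectral expansion of $\kappa$ proves the lemma. □

In the next two lemmas we assume $n\ge N^{1+\delta}$ and treat the test input like the training inputs. Let $M=N+1$, let $\mathbf G=(g_j(\mathbf z_i))$ be the $M\times n$ matrix of node values, and put

$$A=\frac1n\mathbf G\mathbf G^*,\qquad B=A^{-1}.$$

The first lemma shows that the poles supply a ridge of order $L$, except at a few inputs that lie very close together.

**Lemma 2.5.** *There are a set $I\subset\{1,\dots,M\}$ and numbers $W_i\ge0$, determined by the inputs, with $E[W_i\mid\mathbf z_i]\le C/L^2$. There is also an event $\mathcal E\subset\mathcal E_0$, determined by the inputs and nodes, with $P(\mathcal E)\to1$. On $\mathcal E$ we have $W_i\ge1$ for $i\notin I$, and*

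$$v^*Av\ge c\left(L\sum_{i\in I}|v_i|^2+\sum_{i\notin I}\frac{|v_i|^2}{W_i}\right)\qquad\text{for all }v\in\mathbf C^M.\tag{6}$$

**Proof.** Fix $\varepsilon>0$ with $(1+\delta)(1-3\varepsilon)>1$, and set $\rho^2=n^{\varepsilon-1}$ and $S^2=n^{2\varepsilon-1}$. Then

$$M\le n^{1-3\varepsilon},\qquad MS^2\le n^{-\varepsilon},\qquad\log(S/\rho)\ge cL.$$

Write $h_v(\omega)=\sum_iv_ig_\omega(\mathbf z_i)$. Outside an event of vanishing probability, we shall construct from the inputs a set $\Omega$ of node parameters such that $Q(v)=\int_\Omega|h_v|^2d\nu$ has two properties:

(a) $Q(v)$ is at least the right side of (6).

(b) $|h_v(\omega)|^2\le C\rho^{-2}Q(v)$ for all $\omega\in\Omega$ and all $v$.

These suffice. Indeed, $\bar v^*A\bar v\ge n^{-1}\sum_j1_\Omega(\omega_j)|h_v(\omega_j)|^2$, and Lemma 2.1, applied conditionally on the inputs, has failure probability at most $Me^{-cn^\varepsilon}\to0$.

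We shall use the following consequence of the Laurent expansion. If $h$ is holomorphic in $0<|w-w_0|\le S$, then

$$\int_{\rho\le|w-w_0|\le S}|h|^2dw\ge2\pi|\operatorname{Res}_{w_0}h|^2\log(S/\rho).\tag{7}$$

*Case $d\ge2$.* Take $I=\{1,\dots,M\}$ and $W_i=0$. Define

$$U_i=\Big\{\mathbf a\in U:\sum_{k\ne i}|\mathbf a\cdot(\mathbf z_k-\mathbf z_i)|^{-2}<(2S)^{-2}\Big\}.$$

Let $X_{ik}$ be the average over $U$ of $\min(1,4S^2|\mathbf a\cdot(\mathbf z_k-\mathbf z_i)|^{-2})$. The fraction of $U$ outside $U_i$ is at most $\sum_{k\ne i}X_{ik}$. Integration gives $X_{ik}\le\min(1,CS^2L|\mathbf z_k-\mathbf z_i|^{-2})$. Since the real dimension is at least four,

$$E[X_{ik}\mid\mathbf z_i]\le CS^2L,\qquad E[X_{ik}^2\mid\mathbf z_i]\le CS^4L^3.$$

Given $\mathbf z_i$, these variables are independent and their sum has mean $o(1)$. By Chebyshev's inequality and a union bound, every $U_i$ contains at least half of $U$, except with probability $CM^2S^4L^3\to0$.

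Let $\Omega$ consist of the parameters $(\mathbf a,p-w)$ such that $\mathbf a\in U_i$ and $\rho\le|w-\mathbf a\cdot\mathbf z_i|\le S$ for some $i$. For fixed $\mathbf a$ these annuli are disjoint. The only possible pole of $h_v$ in the disc of index $i$ is its centre, where the residue is $-rv_i$. Hence (7) gives $Q(v)\ge cL|v|^2$, which is (a).

On the annulus of index $i$ we have $|w-\mathbf a\cdot\mathbf z_k|\ge|\mathbf a\cdot(\mathbf z_k-\mathbf z_i)|/2$ for $k\ne i$. Thus $\sum_k|g_\omega(\mathbf z_k)|^2\le C(\rho^{-2}+S^{-2})$, and (b) follows from the Cauchy–Schwarz inequality.

*Case $d=1$.* Inputs may now be much closer to each other than to the nearest pole, so we group them into clusters.

Fix an integer $k_0>1/\varepsilon$ and put $S'=9^{2k_0}S$. We may assume that no input has $k_0$ other inputs within distance $S'$, and that all pairwise distances are at least $n^{-2}$. The exceptional probability is at most $M(CMS^2)^{k_0}+CM^2n^{-4}\to0$.

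Start with each input as the centre of its own cluster of radius $S$. Whenever two clusters of radii $s\ge s'$ have centres at distance at most $4(s+s')$, merge them, keep the first centre, and use the radius $9s$. A cluster of $k$ points has radius at most $9^{k-1}S$. No cluster ever has more than $k_0$ points, since the first such cluster would have at most $2k_0$ points and radius below $S'$.

At the end, each cluster $J$ lies in a closed disc with centre $x_J$ and radius $s_J\in[S,S'/2]$. The concentric discs of radii $4s_J$ are disjoint. Let $I$ index the one-point clusters, and define

$$X_{ik}=\frac{S'^2}{|z_i-z_k|^2}1_{\{n^{-2}\le|z_i-z_k|\le S'\}},\qquad W_i=\prod_{k\ne i}(1+X_{ik})-1.$$

Conditional independence gives

$$E[W_i\mid z_i]\le(1+CS^2L)^M-1\le Cn^{-\varepsilon}L\le C/L^2.$$

If $i\in J$ and $|J|\ge2$, then $W_i\ge\prod_{k\in J\setminus\{i\}}X_{ik}\ge1$.

Write $b=p-ax$, so that $g_\omega(z)=\sigma(p+a(z-x))$. For $a\in U$ and $|x|\le2R$, the density of $(a,x)$ is at least $c$. In this range, $h_v$ is holomorphic in $x$ apart from at most simple poles at the $z_i$, with residues $-rv_i/a$. Associate with each cluster the annulus

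$$\mathcal A_J=\begin{cases}\{\rho\le|x-x_J|\le S\},&|J|=1,\\ \{3s_J\le|x-x_J|\le4s_J\},&|J|\ge2.\end{cases}$$

Let $\Omega=U\times\bigcup_J\mathcal A_J$, and let $Q_J$ be the contribution of $\mathcal A_J$ to $Q(v)$.

For $J=\{i\}$, (7) gives $Q_J\ge cL|v_i|^2$. For $|J|\ge2$ and any polynomial $P$, apply the residue theorem to $h_vP$ on the circles of $\mathcal A_J$. Averaging over the radius and over $a$, and using the Cauchy–Schwarz inequality, gives

$$\Big|\sum_{i\in J}v_iP(z_i)\Big|\le CQ_J^{1/2}\max_{|x-x_J|\le4s_J}|P(x)|.\tag{8}$$

The choice $P(x)=\prod_{k\in J\setminus\{i\}}((x-z_k)/S')$ yields $|v_i|^2/W_i\le CQ_J$. Since $|J|\le k_0$, this proves (a).

To prove (b), fix $\omega=(a,x)\in\Omega$ and a cluster with $|J|\ge2$. Then $|x-x_J|\ge3s_J$. Hence $g_\omega$ is holomorphic and bounded by $C/|x-x_J|$ on $|z-x_J|\le2s_J$. With $\pi_J(z)=\prod_{i\in J}(z-z_i)$, its interpolation polynomial at the points of $J$ is

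$$P(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta-x_J|=2s_J}\frac{\pi_J(\zeta)-\pi_J(z)}{\pi_J(\zeta)(\zeta-z)}\,g_\omega(\zeta)\,d\zeta.$$

On the contour, $|\pi_J(\zeta)|\ge s_J^{|J|}$. It follows that $|P(z)|\le C/|x-x_J|$ for $|z-x_J|\le4s_J$, and (8) gives

$$\Big|\sum_{i\in J}v_ig_\omega(z_i)\Big|\le\frac{CQ_J^{1/2}}{|x-x_J|}.$$

The same bound holds directly when $|J|=1$. The centres lie in a bounded set, are $8S$-separated, and are at distance at least $\rho$ from $x$. Therefore

$$|h_v(\omega)|^2\le CQ(v)\sum_J|x-x_J|^{-2}\le CQ(v)(\rho^{-2}+S^{-2}L)\le C\rho^{-2}Q(v).\qquad\square$$

The last lemma shows that $B$ is nearly diagonal.

**Lemma 2.6.** *Let $\mathcal O=L^2\sum_{i\in I}\sum_{k\ne i}|B_{ik}|^2$. Then $E[1_{\mathcal E}\mathcal O]\le C(1+N/L)$.*

**Proof.** Work on $\mathcal E$. Let $D$ be diagonal, with entries $L$ on $I$ and $1/W_i$ elsewhere. By (6), $A\succeq cD$. Hence $B\preceq CD^{-1}$ and $BDB\preceq CB$, so that

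$$L\sum_{i\in I}|(Bv)_i|^2\le Cv^*Bv,\qquad v^*Bv\le C\Big(\frac1L\sum_{i\in I}|v_i|^2+\sum_{i\notin I}W_i|v_i|^2\Big).\tag{9}$$

Taking coordinate vectors in (9) shows that the columns $k\notin I$ contribute at most $CL\sum_kW_k$ to $\mathcal O$. This has expectation at most $CN/L$.

It remains to treat $X=LB_{II}$, which satisfies $\|X\|\le C$. By the Schur complement formula, $X^{-1}$ differs from $A_{II}/L$ by a matrix of rank at most $|I^c|$. Apply Lemma 2.4 with $m=\lceil N/L\rceil$ to write

$$X^{-1}=D_0+Y+Z.$$

Here $D_0$ is diagonal, $\operatorname{rank}Y\le Cm+\sum_kW_k$, and $Z$ has zero diagonal and other entries $(\tilde A_{ik}-\kappa_m(\mathbf z_i,\mathbf z_k))/L$. Given the inputs, $\tilde A_{ik}$ is an average of $n$ independent variables with mean $\kappa(\mathbf z_i,\mathbf z_k)$. By (3), the Frobenius norm of $Z$ satisfies

$$E[1_{\mathcal E}\|Z\|_F^2]\le\frac{CN^2}{L^2}\left(\frac{L^3}n+\frac1m\right)\le\frac{CN}L.$$

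Let $\Sigma$ be a diagonal matrix of signs and put $X'=\Sigma X\Sigma$. The diagonal term cancels in the identity $X-X'=X(X'^{-1}-X^{-1})X'$, leaving

$$X-X'=X(\Sigma Y\Sigma-Y)X'+X(\Sigma Z\Sigma-Z)X'.$$

Project onto the range of the first summand and onto its orthogonal complement. Since $\|X-X'\|\le C$, this gives

$$\|X-X'\|_F^2\le C\operatorname{rank}Y+C\|Z\|_F^2.$$

The average of the left side over all choices of signs is $2\sum_{i\ne k}|X_{ik}|^2$. Taking expectations completes the proof. □

## 3. Fully complex ELM with meromorphic hidden nodes

### 3.1. Error bounds

**Theorem 3.1.** *Assume (A1) and (A2), and let the data distribution be admissible. Put*

$$\mathcal R=\begin{cases}K(f,L/n)+\tau^2n/N,&\text{if }n=o(N),\\[2pt] K(f,L/N)+\tau^2(1/L+1/N),&\text{if }n\ge N^{1+\delta}.\end{cases}$$

*In either case, for every $s\ge1$,*

$$P\big(|\hat f(\mathbf z)-f(\mathbf z)|^2>s\mathcal R\big)\le Cs^{-1/3}+o(1)\qquad(N\to\infty),\tag{10}$$

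*where the term $o(1)$ does not depend on $f,\tau,s$.*

**Proof.** Let $\mathbf f$ and $\mathbf e$ denote the vectors of values at the inputs of $f$ and of the function $e$ in Lemma 2.3.

*Case $n=o(N)$.* The vector of fitted values is $\Pi y$, where $\Pi$ projects onto the columns of $\mathbf H$. On $\mathcal E_0$,

$$|\Pi y-\mathbf f|^2=|\Pi\mathbf f-\mathbf f|^2+|\Pi\xi|^2\le|\mathbf e|^2+|\Pi\xi|^2.$$

We have $E|\Pi\xi|^2\le\tau^2n$. Using Lemma 2.3 and taking the infimum over $F$ gives $E[1_{\mathcal E_0}\int|\hat f-f|^2d\mu_N]\le C\mathcal R$. By Lemma 2.2 and Markov's inequality, the probability in (10) is at most $C/s+C\sqrt{n/N}+P(\mathcal E_0^c)$.

*Case $n\ge N^{1+\delta}$.* Take $M=N+1$ samples, and let $\hat f^{(i)}$ be the network trained on all samples except the $i$th. For each $i$, the error $\hat f^{(i)}(\mathbf z_i)-f(\mathbf z_i)$ has the same law as the test error. Block inversion of $A$ gives

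$$\hat f^{(i)}(\mathbf z_i)=A_{i,-i}A_{-i,-i}^{-1}y_{-i}=-\frac1{B_{ii}}\sum_{k\ne i}B_{ik}y_k.\tag{11}$$

Since $1/B_{ii}\le A_{ii}$, on $\mathcal E$ we obtain

$$|\hat f^{(i)}(\mathbf z_i)-f(\mathbf z_i)|\le\frac{\tilde A_{ii}}L|q_i|,\qquad q_i=L(B\mathbf f)_i+L\sum_{k\ne i}B_{ik}\xi_k.\tag{12}$$

Consider first the signal term. On $\mathcal E$ we have $\mathbf f=\mathbf G\beta^0+\mathbf e$. The matrix $n^{-1}\mathbf G^*B\mathbf G$ is an orthogonal projection, so (9) gives

$$L^2\sum_{i\in I}|(B\mathbf f)_i|^2\le CL\,\mathbf f^*B\mathbf f\le CLn|\beta^0|^2+C\sum_i(1+LW_i)|e(\mathbf z_i)|^2.$$

The function $e$ is independent of the inputs, and $E[W_i\mid\mathbf z_i]\le C/L^2$. By Lemma 2.3, the expectation of the right side is at most $CN(\|f-F\|_\mu^2+(L/N)\|F\|_{H^d}^2)$.

For the noise term, condition on the inputs and nodes. The $\xi_k$ are then independent and centred, so the expected sum of the squared noise terms over $i\in I$ is at most $\tau^2\mathcal O$. Lemma 2.6 and the infimum over $F$ now give

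$$\frac1ME\Big[1_{\mathcal E}\sum_{i\in I}|q_i|^2\Big]\le C\mathcal R.\tag{13}$$

By Lemma 2.5, $P(\mathcal E,\ i\notin I)\le EW_i\to0$. By (3), $P(\tilde A_{ii}>s^{1/3}L)\le Cs^{-1/3}$. Outside these events and $\mathcal E^c$, a squared error above $s\mathcal R$ in (12) requires $|q_i|^2>s^{1/3}\mathcal R$. Averaging over $i$ and using (13) proves (10). □

**Remark 1.** In the interpolating case, $\mathcal R$ has the form of a ridge regression bound with penalty parameter $(\log n)/N$. Adding nodes strengthens the regularization, although (1) contains no penalty.

### 3.2. Universal consistency

We can now determine the consistent network sizes.

**Theorem 3.2.** *Assume (A1) and (A2), and fix $\delta>0$. Suppose that for each $N$ either $1\le n\le N$ or $n\ge N^{1+\delta}$. Then C-ELM is universally consistent if and only if*

$$\frac{\log\max(n,N)}{\min(n,N)}\to0\qquad\text{and}\qquad\frac{\min(n,N)}{\max(n,N)}\to0.\tag{14}$$

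*If the first condition fails, consistency already fails for a smooth target without noise.*

**Proof.** Under (14), Theorem 3.1 applies with $\mathcal R\to0$ along each of the two subsequences. This proves sufficiency.

If (14) fails, one of the three cases below holds along a subsequence, for some constant $c_0>0$. Constants may now depend on $c_0$. We take $\mu$ uniform on the unit cube of $\mathbf R^{2d}$, and write $z^{(1)}$ for the first complex coordinate.

*Case 1: $c_0N\le n\le N$.* We use a leverage argument in the spirit of [8]. Let $f=0$ and let the noise be independent standard complex Gaussian. Let $\mathbf g$ be the row of node values at the test input. Given all inputs and nodes, $\hat f(\mathbf z)$ is centred Gaussian with variance

$$\mathbf g(\mathbf H^*\mathbf H)^{-1}\mathbf g^*\ge\mathbf g(\mathbf H^*\mathbf H+\mathbf g^*\mathbf g)^{-1}\mathbf g^*.$$

The right side is a diagonal entry of an $(N+1)\times(N+1)$ projection of rank $n$. It lies in $[0,1]$, and by exchangeability its mean is $n/(N+1)$. The variance therefore exceeds $c_0/4$ with probability at least $c_0/4$, so $\hat f(\mathbf z)$ does not tend to zero.

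*Case 2: $n\ge N^{1+\delta}$ and $L\ge c_0N$.* Here Lemma 2.6 gives $E[1_{\mathcal E}\mathcal O]\le C$. Consider the noiseless targets $f_l(\mathbf z)=\exp(2\pi\mathrm il\operatorname{Re}z^{(1)})$ for $l=1,\dots,m$. They are orthonormal in $L^2(\mu)$. For fixed $m$, the $M\times m$ matrix of their values therefore has squared operator norm at most $2M$ with probability tending to one. On this event,

$$\sum_{l=1}^m\sum_{i\in I}\Big|L\sum_{k\ne i}B_{ik}f_l(\mathbf z_k)\Big|^2\le2M\mathcal O.$$

Use (11), the bound $P(\tilde A_{ii}>sL)\le C/s$, and averaging over $i$ as before. The networks $\hat f_l$ trained on these targets satisfy

$$\frac1m\sum_{l=1}^mP\big(|\hat f_l(\mathbf z)|>1/2\big)\le\frac Cs+\frac{Cs^2}m+o(1).$$

Choose $s$ and then $m$ large. The right side is eventually below $1/2$, whereas consistency would make the left side tend to 1.

*Case 3: $n\le c_0^{-1}\log N$.* Fix a nonzero smooth function $0\le\theta\le1$ whose support $Z_0$ lies in the interior of the cube. For a large constant $\lambda$, define

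$$\varphi=\frac2\lambda\,\theta\,e^{\mathrm i\lambda\operatorname{Re}z^{(1)}},\qquad\bar f=\frac{\partial\varphi}{\partial\bar z^{(1)}}.$$

Then $|f|\le2$ and $\|f\|_\mu^2\ge\|\theta\|_\mu^2/2$. We train on $f$ without noise, so $\int|\hat f|^2d\mu_N\le4$. The constants below do not depend on $\lambda$.

*Step 1: a bound on the weights.* Consider the first $n$ rows of $\mathbf H$ and fix a column $j$. Choose a unit vector $v\in\mathbf C^n$, independently of $\omega_j$, such that $h_v(\omega)=\sum_{i\le n}v_ig_\omega(\mathbf z_i)$ vanishes at all the other nodes. Then

$$|\beta_j|\,|h_v(\omega_j)|\le|\mathbf H\beta|\le2\sqrt N.\tag{15}$$

Put $R_1=R'(R+1)+|p|$, and let $\mathcal P$ be the finite set of poles of modulus at most $5R_1$. For fixed $|\mathbf a|\le R'$, the function

$$\Phi(b)=h_v(\mathbf a,b)\prod_{i\le n}\prod_{q\in\mathcal P}(\mathbf a\cdot\mathbf z_i+b-q)$$

is holomorphic and bounded by $e^{Cn}$ on $|b|\le3R_1$.

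Call $\mathbf a$ separating if $|\mathbf a\cdot(\mathbf z_k-\mathbf z_i)+p-q|\ge1/N$ for all distinct $i,k\le n$ and all $q\in\mathcal P$. For $\mathbf a_j$, each of these conditions fails with probability at most $CE\min(1,N^{-2}|\mathbf z_k-\mathbf z_i|^{-2})\le C/N$.

Suppose that $\mathbf a$ is separating. Choose $i$ with $|v_i|\ge n^{-1/2}$ and put $b_0=p-\mathbf a\cdot\mathbf z_i$. Only the $i$th term of $h_v$ contributes to $\Phi(b_0)$, so $\log|\Phi(b_0)|\ge-CnL$. The disc $|b-b_0|\le2R_1$ contains $|b|\le R'$, and the sub-mean inequality for $\log|\Phi|$ on this disc gives

$$\int_{|b|\le R'}\log^+\frac1{|h_v(\mathbf a,b)|}\,db\le CnL.$$

Since $\nu$ has bounded density and support,

$$P\big(|h_v(\omega_j)|<e^{-L^4}\big)\le CnL^{-3}+Cn^2/N.$$

Sum over $j$ and recall that $n\le CL$. By (15), $|\beta|\le e^{2L^4}$ with probability tending to one.

*Step 2: an $L^2$ bound away from the poles.* Let $\Delta_j(\mathbf z)$ be the distance from $\mathbf a_j\cdot\mathbf z+b_j$ to the poles of $\sigma$. Put

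$$s=N^{-1/(10d)},\qquad T=N^{1/8},\qquad Z_s=\{\mathbf z\in Z_0:\min_j\Delta_j(\mathbf z)\ge s\}.$$

Apply Lemma 2.2 with the zero function in place of $f$. With probability tending to one, $\Gamma\le N^{-1/3}$ and the bound of Step 1 holds. We work on this event, where $\mu(|\hat f|>T)\le CN^{-1/4}$.

Each $\mathbf z\in Z_s$ is the centre of a ball of radius $cs$ inside the cube on which $\hat f$ is holomorphic and bounded by $e^{3L^4}$. The sub-mean inequality on this ball gives

$$\log|\hat f(\mathbf z)|\le\log T+CN^{-1/4}s^{-2d}L^4=\log T+o(1).$$

Thus $|\hat f|\le2T$ on $Z_s$, and Lemma 2.2 yields

$$\int_{Z_s}|\hat f|^2d\mu\le\int_0^{2T}2u\big(4\mu_N(|\hat f|>u/2)+\Gamma\big)\,du\le64+4T^2\Gamma\le65.\tag{16}$$

*Step 3: a logarithmic cutoff.* We use the classical cutoff from planar potential theory. Let $\ell(u)$ equal 0 for $u\le s$, equal 1 for $u\ge\sqrt s$, and be linear in $\log u$ in between. Put $\chi=\min_j\ell(\Delta_j)$. Almost everywhere,

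$$|\nabla\chi|^2\le CL^{-2}\sum_j|\mathbf a_j|^2\Delta_j^{-2}1_{\{s<\Delta_j<\sqrt s\}}.$$

The density bounds of Section 2.2 give

$$\int|\nabla\chi|^2d\mu\le Cn/L\le C,\qquad E\,\mu(\chi\ne1)\le Cns\to0.$$

The function $\chi\varphi\hat f$ is Lipschitz with compact support, and $\hat f$ is holomorphic near that support. Integration by parts and (16) give

$$\Big|\int\chi\hat f\,\bar f\,d\mu\Big|=\Big|\int\varphi\hat f\,\frac{\partial\chi}{\partial\bar z^{(1)}}\,d\mu\Big|\le\frac C\lambda.\tag{17}$$

If C-ELM were consistent, $\chi\hat f1_{Z_0}$ would converge to $f$ in measure, in probability. By (16), it would then converge in $L^1(\mu)$, in probability. The left side of (17) would tend to $\|f\|_\mu^2\ge\|\theta\|_\mu^2/2$. This is a contradiction when $\lambda$ is large. □

**Remark 2.** Condition (14) is symmetric in nodes and samples. For $n\le N$ it reads $\log N\ll n\ll N$. For $n\ge N^{1+\delta}$ it reads $\log n\ll N$. In particular, $n\to\infty$ with $n/N\to0$ is not sufficient.

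### 3.3. Algorithmic implementation

Theorem 3.2 applies to the ordinary C-ELM algorithm. One instance is the following.

**Algorithm.** Given a training set $\{(\mathbf z_i,y_i)\}_{i=1}^N$ and any fixed exponent $\gamma>0$ with $\gamma\ne1$:

*Step 1:* **Initialization.** Put $n=\lceil N^\gamma\rceil$. Independently draw each $\mathbf a_j$ uniformly from the unit ball and each $b_j$ uniformly from the disc of radius 2.

*Step 2:* **Learning step.** Form $\mathbf H=(\tanh(\mathbf a_j\cdot\mathbf z_i+b_j))$ and return $\beta=\mathbf H^\dagger y$.

This procedure is universally consistent. It uses no information about the target, the noise level or the input distribution.

## 4. Applications

### 4.1. Function approximation

If $f\in H^d$, then $K(f,\lambda)\le\lambda\|f\|_{H^d}^2$. Theorem 3.1 gives the following bounds in probability on the squared test error.

| Number of nodes | Fits all samples exactly | Squared error |
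|---|---|---|
| $n\asymp\sqrt{N\log N}$ | not in general | $O_P\big(\sqrt{\log N/N}\big)$ |
| $n\asymp N^\gamma$, $\gamma>1$ | yes | $O_P(1/\log N)$ |
| $\log n\asymp\sqrt N$ | yes | $O_P(N^{-1/2})$ |

The last rate is Stone's optimal rate [18] for functions with $d$ derivatives in $2d$ real variables. The width needed for it is impractical, but it shows that exact interpolation by a fixed kind of node is compatible with the optimal rate. The first row comes within a logarithmic factor with a small network.

### 4.2. Channel equalization

Consider a channel with finite memory, which may be nonlinear. It transmits independent, identically distributed symbols from a finite alphabet and adds white circular Gaussian noise. The equalizer observes a vector $\mathbf x\in\mathbf C^d$ of channel outputs and estimates one symbol $S$. We assume independent training pairs, as obtained from observation windows that are sufficiently far apart.

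Use the network input $\mathbf z=\mathbf x/\sqrt{1+|\mathbf x|^2}$. For each symbol $s$, train one output $\hat f_s$ by (1) with the target $1_{\{S=s\}}$. Decide for a symbol $\hat s$ that maximizes $\operatorname{Re}\hat f_s(\mathbf z)$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2 and condition (14), the symbol error probability of this equalizer converges to that of the Bayesian equalizer based on $\mathbf x$.*

**Proof.** The map $\mathbf x\mapsto\mathbf z$ is injective, so it preserves the Bayes error. The density of $\mathbf z$ is a finite Gaussian mixture in $\mathbf x$ multiplied by $(1+|\mathbf x|^2)^{d+1}$. It is bounded and supported in the unit ball. Hence Theorem 3.2 applies to each $f_s(\mathbf z)=P(S=s\mid\mathbf z)$. The excess error probability is

$$E\big[\max_sf_s(\mathbf z)-f_{\hat s}(\mathbf z)\big]\le\sum_sE\min\big(1,|\hat f_s(\mathbf z)-f_s(\mathbf z)|\big)\to0.\qquad\square$$

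## 5. Conclusions

Poles prevent uniform approximation by fully complex networks, but they allow these networks to learn without a penalty. With simple poles, C-ELM learns every square integrable target from noisy samples, both when it has fewer nodes than samples and when it interpolates them. Outside the window $N<n<N^{1+\delta}$, condition (14) describes the consistent network sizes exactly.

The window itself is not settled here. The proofs also do not cover the incremental weight update, the multiplicative nodes, or the activation functions with branch cuts used in [10].
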